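# Θ(log(N/ε)) Bits per Link Are Sufficient, and in the Worst Case Necessary, for (1+ε)-Optimal Traffic Engineering with Independent Hop-by-Hop Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—The PEFT protocol of Xu, Chiang and Rexford approaches optimal traffic engineering using one real weight per link. An advertisement holds only finitely many bits, however, and no bit length depending only on network size and accuracy suffices for PEFT. This paper determines the required length up to a constant factor. We present a loop-free protocol, REFT, with weights of $O(\log(N/\varepsilon))$ bits. On any $N$-node directed network, with any capacities and any given traffic matrix, it loads each link to at most $1+\varepsilon$ times its load in an optimal flow. Given that flow, the weights are computed in time polynomial in the input size and $\log(1/\varepsilon)$. For $\varepsilon\le1/12$, we prove a matching worst-case lower bound for all protocols whose routers split traffic independently by destination. We then let routers share a hash function and keep polynomially many forwarding tables. For maximum link utilization, the worst-case requirement becomes $\Theta(\log(1/\varepsilon)+\log\log\rho)$, when capacities are unknown to the routers and differ by a factor of at most $\rho$, with $N\le\rho\le2^N$.

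**Keywords:** Link-state routing, traffic engineering, multi-commodity flow, bit complexity, lower bounds.

## I. INTRODUCTION

A link-state protocol divides the work of traffic engineering (TE) between an operator and the routers. The operator knows the traffic matrix and chooses one weight per link. The routers see the topology and the weights, and derive from them how to split traffic toward each destination. The weights are thus the only channel through which knowledge of the traffic reaches the routers.

Even splitting over shortest paths, as in OSPF, can be far from optimal [2]. Xu, Chiang and Rexford [1] showed that an exponential penalty on longer paths, called PEFT, closes the gap. Their theorem uses unbounded real weights, and on some networks optimality is reached only in the limit (Sec. II-B). It also allows forwarding loops, and they leave polynomial-time weight computation open. This raises a question: how many bits must a link advertise for routing to come within a factor $1+\varepsilon$ of optimal?

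For independent, destination-based splitting, which is the forwarding model of [1], the worst-case answer is $\Theta(\log(N/\varepsilon))$ when $\varepsilon\le1/12$. The upper bound comes from a new protocol, Relative-Excess Flow-spliTting (REFT), and does not depend on the capacities or demands. The lower bound holds even if routers know the capacities and may create loops. Its $\log N$ term is caused by the independence of the routers' choices. With a shared hash function, fixed $\varepsilon$ and a polynomially bounded capacity ratio, $O(\log\log N)$ bits suffice. Table I gives a summary.

**TABLE I.** Worst-case cost of $(1+\varepsilon)$-optimal link utilization, for $\varepsilon\le1/12$. The last column assumes unknown capacities of ratio at most $\rho\in[N,2^N]$. New results are in italics.

| | PEFT [1] | REFT | Shared hash |
|---|---|---|---|
| Splitting | Independent | Independent | Correlated |
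| Loop-free | No | *Yes* | *Yes* |
| Bits per link | Unbounded | *O(log(N/ε))* | *O(log(1/ε) + log log ρ)* |
| Optimal order in its model | No | *Yes* | *Yes* |
| Time to compute weights | Left open in [1] | *poly(input, log(1/ε))* | *poly(input, 1/ε)* |

Several earlier results bear on the question. SPEF [3] confines exponential splitting to shortest paths by using two real weights per link. The closest work to ours is on coordination complexity [4], where a coordinator broadcasts rounded dual variables of a regularized convex program. We use the same general plan. That work obtains logarithmically many bits per constraint for unit-bounded data and additive error, and a constant lower bound per good for matchings. Its agents choose their whole solutions, so hop-by-hop forwarding does not arise. Bounds on weights are also known for maximum-entropy distributions [5] and for proportional allocation [6], [7]. In contrast, preserving prescribed shortest paths exactly can require integer weights of $\Theta(N^2)$ bits [8].

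The main new idea in REFT is to smooth each routing decision at a scale proportional to the remaining distance. Smoothed Bellman equations are standard in Markovian traffic assignment [9], [10], and ours has the form of an eikonal equation on a graph [11], [12]. We make its right-hand side proportional to the unknown. The routing is then acyclic and depends only on ratios of weights, while weight computation remains convex. The lower bound rests on a different observation: a fixed set of splitting ratios on a line can cheaply divide the traffic of only a few sources between the two ends.

Sec. II defines the problem. Sec. III introduces the potentials behind the protocol of Sec. IV, and Sec. V computes its weights. Sec. VI proves the lower bound, Sec. VII treats shared hashing, and Sec. VIII concludes. The longer proofs are in the Appendices.

## II. BACKGROUND ON TE WITH FINITE WEIGHTS

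### A. Definitions of Optimality

The network is a simple directed graph with $N\ge2$ nodes and $E$ links. Link $e$ has capacity $c_e>0$ and load $f_e$, and $D(s,t)$ is the demand from $s$ to $t$. We assume that $D\neq0$, that every positive demand has a path, and that $0<\varepsilon\le1$. Logarithms are binary, and inputs to algorithms are rational.

A vector $\tilde c\ge0$ is a *target* if $D$ can be routed with load at most $\tilde c_e$ on every link. We seek a routing with $f\le(1+\varepsilon)\tilde c$. If $\tilde c$ is the optimal load vector for an increasing cost $\Phi$ (the necessary capacity of [1]), such a routing costs at most $\Phi((1+\varepsilon)\tilde c)$. If OPT is the smallest achievable maximum link utilization (MLU), the target $\mathrm{OPT}\cdot c$ gives an MLU of at most $(1+\varepsilon)\mathrm{OPT}$.

Our algorithms give links with $\tilde c_e=0$ a reserved weight $\infty$, which removes them. Sums over links then run over the remaining ones. Let $d_w$ denote distance under positive weights $w$. Charging a routing that meets the target for the lengths of its paths gives

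$$\sum_{s,t}D(s,t)\,d_w(s,t)\le\sum_e w_e\tilde c_e. \tag{1}$$

### B. The Length of a Weight

**Proposition 1:** *There is a three-node topology on which no finite set of PEFT weight vectors guarantees a bounded ratio of MLU to OPT.*

*Proof:* Take links $(s,a)$, $(s,t)$ and $(a,t)$ with capacities $1$, $1$ and $1/K$. Give the endpoints of each link a demand equal to its capacity, so that OPT $=1$. Delivering all traffic requires finite weights on $(s,a)$ and $(a,t)$. PEFT therefore sends a fraction $q>0$ of $D(s,t)$ through $a$, where $q$ depends only on the weights. Link $(a,t)$ has utilization $1+Kq$. This always exceeds 1, and over a finite set of weight vectors it tends to infinity with $K$. ∎

We therefore study the following problem.

**TE with $b$ Bits per Link:** Each link advertises one of $2^b$ words. From the topology, the words and fixed protocol parameters, the routers derive a distribution over routes for each source-destination pair. They do not see $D$, and unless stated otherwise they do not see $c$. A protocol is *$\varepsilon$-optimal* if, on every instance, some choice of words delivers all traffic with MLU at most $(1+\varepsilon)\mathrm{OPT}$. How small can $b$ be?

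A protocol uses *independent splitting* if a packet at $u$ destined to $t$ takes link $(u,v)$ with a probability $r^t_{u,v}$ that does not depend on its source or history.

## III. THEORETICAL FOUNDATION: SCALE-FREE POTENTIALS

Set $\theta=\varepsilon/(8N)$, so that

$$(1-\theta)^{-N}\le(1-\varepsilon/8)^{-1}\le1+\varepsilon/4. \tag{2}$$

Fix a destination $t$ and keep only the nodes that can reach it. We give each node a *potential* $\pi^t_u$, and omit $t$ when it is clear. Define the *excess* of link $(u,v)$ as

$$z_{u,v}=(\pi_u-\pi_v-w_{u,v})_+,$$

where $(x)_+=\max(x,0)$. Let $z_u$ be the vector of excesses on the links leaving $u$. We require $\pi_t=0$ and

$$\pi_u>0,\qquad\|z_u\|_2=\theta\,\pi_u\qquad(u\ne t). \tag{3}$$

**Lemma 1:** *System (3) has a unique solution, reached by $N-1$ rounds of a Bellman–Ford iteration. Each $\pi_u$ is nondecreasing, concave and homogeneous of degree one in $w$, and*

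$$d_w(u,t)\le\pi_u\le(1+\varepsilon/4)\,d_w(u,t).$$

*Proof:* See Appendix A. ∎

Define the total potential $\Psi(w)=\sum_{s,t}D(s,t)\,\pi^t_s(w)$. Lemma 1 and (1) give

$$0\le\Psi(w)\le(1+\varepsilon/4)\sum_e w_e\tilde c_e. \tag{4}$$

## IV. A LOOP-FREE LINK-STATE PROTOCOL: REFT

### A. Traffic Splitting

Each router solves (3) and splits traffic in proportion to excess:

$$\textbf{REFT:}\qquad r^t_{u,v}=z^t_{u,v}\big/\|z^t_u\|_1. \tag{5}$$

A link is used only if $\pi_v+w_{u,v}<\pi_u$. Hence every packet reaches $t$ along a simple path, and every link used from $s$ has weight less than $\pi_s$. Multiplying all weights by a common factor leaves the ratios unchanged.

Write $x^{s,t}_e(w)$ for the probability that a packet from $s$ to $t$ crosses $e$. Then $f_e(w)=\sum_{s,t}D(s,t)\,x_e^{s,t}(w)$.

### B. Response to a Change of Weights

Let $w$ and $w'$ be positive weight vectors on the same links.

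**Lemma 2:**

(i) *If $w'\le w$, then $\Psi(w)-\Psi(w')\ge\sum_e f_e(w)(w_e-w'_e)$.*

(ii) *If $\kappa\ge0$ and $w'_e\le w_e+\kappa$ whenever $x_e^{s,t}(w)>0$, then $\pi_s^t(w')\le\pi_s^t(w)+2N\kappa$.*

*Proof:* Fix $t$ and $u\ne t$, and mark the quantities belonging to $w'$ with primes. Let $a=z_u/\|z_u\|_2$. By (3) and Cauchy–Schwarz,

$$\sum_v a_v(\pi_u-\pi_v-w_{u,v})=\theta\pi_u,\qquad\sum_v a_v(\pi'_u-\pi'_v-w'_{u,v})\le\theta\pi'_u.$$

Put $\Delta_u=\pi'_u-\pi_u$ and $\theta_u=\theta/\|a\|_1\le\theta$. Subtracting and dividing by $\|a\|_1$ gives

$$(1-\theta_u)\Delta_u\le\sum_v r_{u,v}\,(\Delta_v+w'_{u,v}-w_{u,v}). \tag{6}$$

In case (i), $\Delta_u\le0$, so the left side is at least $\Delta_u$. Unrolling (6) along the acyclic routing gives $\Delta_s\le\sum_e x_e^{s,t}(w)(w'_e-w_e)$. Multiply by $D(s,t)$ and sum.

In case (ii), let $u$ be reachable from $s$ on used links, and let its longest used path to $t$ have $n$ links. Induction on $n$ in (6) gives $\Delta_u\le n\kappa(1-\theta)^{-n}$, which is at most $2N\kappa$ by (2). ∎

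The next lemma shows that very large ratios between weights need not be recorded. Define the pseudometric

$$\Lambda(w,w')=\max_{e,g}\left|\min\!\Big(\frac{w_e}{w_g},4N\Big)-\min\!\Big(\frac{w'_e}{w'_g},4N\Big)\right|,$$

where $e$ and $g$ range over the links.

**Lemma 3:** *If $\Lambda(w,w')\le\delta\le1/2$, then for every link $e$,*

$$f_e(w')\le f_e(w)+\frac{20N^4\delta}{\theta}\cdot\frac{\Psi(w)}{w_e}.$$

*Proof:* See Appendix B. ∎

The factor $1/w_e$ is what protects links with very small targets. We will choose $w_e\ge1/\tilde c_e$, so that the error on each link is proportional to its own target.

## V. LINK WEIGHT COMPUTATION FOR REFT

### A. The Algorithm

Write $w_e=p_e/\tilde c_e$ and consider the concave program

$$\max\ F(p)=\Psi(w)-(1+\varepsilon/2)\sum_e p_e\qquad\text{s.t.}\quad1\le p_e\le16E/\varepsilon. \tag{7}$$

Let $\mu=17+\lceil\log(N^6E/\varepsilon^3)\rceil$ and $\beta=2^{-\mu}$.

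**Algorithm 1: Weights for REFT**

1. Find a feasible $p$ whose value is within $\beta\varepsilon/4$ of the optimum of (7).
2. Write each $w_e$ as $m_e2^{j_e}$ with $1\le m_e<2$ and $j_e$ an integer. Truncate $m_e$ to $\mu$ fractional bits.
3. Sort the distinct exponents. Shrink every gap larger than $\mu+1$ to $\mu+1$, and shift all exponents so that the smallest is 0.
4. Advertise the resulting floating-point weights $\hat w$.

The exponents lie between $0$ and $(E-1)(\mu+1)$. Including the word for $\infty$, a weight therefore takes

$$b=\mu+\lceil\log(E(\mu+1))\rceil=O(\log(N/\varepsilon)) \tag{8}$$

bits.

### B. The Resulting Loads

Let $p$ and $w$ be the output of Step 1. Since $F(\mathbf 1)\ge-3E/2$, we have $F(p)\ge-2E$. By (4), $F(p)\le-(\varepsilon/4)\sum_ep_e$. Hence $\sum_ep_e\le8E/\varepsilon$.

Fix a link $e$. Raising $p_e$ by $\beta$ keeps $p$ feasible. Call the corresponding weights $w^e$. Near-optimality of $p$ and Lemma 2(i) give

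$$\frac{\beta\varepsilon}{4}\ge F(p+\beta\mathbf 1_e)-F(p)\ge\beta\left(\frac{f_e(w^e)}{\tilde c_e}-1-\frac\varepsilon2\right).$$

From this and (4),

$$f_e(w^e)\le(1+3\varepsilon/4)\,\tilde c_e,\qquad\Psi(w^e)\le12E/\varepsilon. \tag{9}$$

We next bound $\Lambda(w^e,\hat w)$. Passing from $w^e$ to $w$ changes each ratio of weights by a factor of at most $1+\beta$, and so does Step 2. Each change contributes at most $4N\beta$.

In Step 3, consider two links whose exponent difference is altered. That difference keeps its sign, and has absolute value at least $\mu+1$ both before and after. The ratio of the two weights is thus above $2^\mu\ge4N$ both times, or below $\beta$ both times. Step 3 therefore contributes at most $\beta$, and

$$\Lambda(w^e,\hat w)\le(8N+1)\beta.$$

Apply Lemma 3 with $\delta=9N\beta$. Using (9) and $w^e_e\ge1/\tilde c_e$,

$$f_e(\hat w)-f_e(w^e)\le20N^4\cdot9N\beta\cdot\frac{8N}{\varepsilon}\cdot\frac{12E}{\varepsilon}\,\tilde c_e\le\frac\varepsilon4\,\tilde c_e. \tag{10}$$

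### C. Running Time

We use the following consequence of the ellipsoid method [13, Sec. 4.3]. Suppose a concave $L$-Lipschitz function on a rational box can be evaluated to any requested number of bits in polynomial time. Then it can be maximized to within $\gamma$ in time polynomial in the input size, $\log L$ and $\log(1/\gamma)$.

Appendix A shows how to evaluate $F$. For the Lipschitz bound, feasible points with $\|p-p'\|_\infty\le\kappa$ satisfy $w'\le(1+\kappa)w$. By Lemma 1 and (4), $\Psi(w')-\Psi(w)\le\kappa\Psi(w)\le20E^2\kappa/\varepsilon$. So Step 1 takes polynomial time, as do the other steps. Combining this with (8)–(10), we obtain our main result.

**Theorem 1:** *For every network, traffic matrix, target $\tilde c$ and $\varepsilon\in(0,1]$, there are weights of $O(\log(N/\varepsilon))$ bits per link under which REFT delivers all traffic without loops and*

$$f_e\le(1+\varepsilon)\,\tilde c_e\quad\text{on every link } e.$$

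*Given $D$ and $\tilde c$, the weights can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. In particular, REFT is $\varepsilon$-optimal.*

For MLU or a convex piecewise-linear cost, an optimal target is found by linear programming. The routers do not need exact arithmetic. The theorem still holds if they all compute the same potentials with relative error at most $\beta/2$ (Appendix B).

## VI. A MATCHING LOWER BOUND

### A. The Network

Let $\varepsilon\le1/12$, $N\ge257$ and $m=\lfloor(N-1)/4\rfloor\ge64$. Take a line $v_0,\dots,v_m$ with links of capacity $m$ in both directions. For $j=1,\dots,m$, add two paths of unit-capacity links,

$$v_0\to a_j\to t_j,\qquad v_m\to a'_j\to t_j.$$

There are $6m$ links. At most three isolated nodes bring the node count to $N$.

Let $B=\{1/3+3\varepsilon i:\ i=0,\dots,\lfloor1/(9\varepsilon)\rfloor\}$, a subset of $[1/3,2/3]$. An instance chooses $s_j\in\{1,\dots,m\}$ and $\phi_j\in B$ for each $j$, and has demands

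$$D(v_{s_j},t_j)=1,\qquad D(a_j,t_j)=\phi_j,\qquad D(a'_j,t_j)=1-\phi_j.$$

There are $(m|B|)^m$ instances, and each has OPT $=1$. Indeed, $t_j$ receives two units over two unit links. Sending $\phi_j$ of the first demand to the right and the rest to the left respects all capacities.

Fix a routing. For a packet from $v_i$ to $t_j$, let $h_j(i)$ be the probability of reaching $a'_j$, and let $\tau_j(i)$ be the expected number of hops on the line. Say that the routing *serves* an instance if it delivers all traffic with MLU at most $1+\varepsilon$. In that case, the two links into $t_j$ and the total capacity of the line give

$$|h_j(s_j)-\phi_j|\le\varepsilon\ \text{ for all } j,\qquad\sum_j\tau_j(s_j)\le\tfrac{13}{6}m^2. \tag{11}$$

### B. One Routing Serves Few Instances

Let $S_j$ be the set of positions $i$ such that $\tau_j(i)\le5m$ and a packet from $v_i$ to $t_j$ reaches each of $a_j$ and $a'_j$ with probability at least $1/4$.

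**Lemma 4:** *Under independent splitting, $|S_j|\le8\sqrt m$.*

*Proof:* Drop the index $j$. Let $q_i$ be the probability that a packet at $v_i$ ever reaches $v_{i+1}$. Independence gives $h(i)=q_i\,h(i+1)$, so the increments $\eta_i=h(i+1)-h(i)$ are nonnegative.

Let $s'<s$ lie in $S$, and start a packet at $v_s$. For $s'\le i<s$, let $n_i$ be its expected number of crossings of $(v_{i+1},v_i)$. If the packet reaches $a$, one such crossing is followed by no return to $v_{i+1}$. Each crossing has this outcome with probability $1-q_i$. Since $h(i+1)\ge h(s')\ge1/4$,

$$\frac14\le n_i(1-q_i)=\frac{n_i\,\eta_i}{h(i+1)}\le4n_i\eta_i.$$

These $\eta_i$ sum to $h(s)-h(s')\le1/2$. By Cauchy–Schwarz,

$$5m\ge\tau(s)\ge\sum_{i=s'}^{s-1}\frac1{16\eta_i}\ge\frac{(s-s')^2}{8}.$$

Hence $|S|\le1+\sqrt{40m}\le8\sqrt m$. ∎

Suppose a routing with independent splitting serves an instance. By (11), every $h_j(s_j)$ lies in $[1/4,3/4]$, and at least $m/2$ indices have $\tau_j(s_j)\le5m$. Since all traffic is delivered, those indices have $s_j\in S_j$. As $8\sqrt m\le m$, the number of possible vectors $(s_j)$ is at most

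$$2^m(8\sqrt m)^{m/2}m^{m/2}=\big(2\sqrt8\,m^{3/4}\big)^m.$$

The points of $B$ are $3\varepsilon$ apart, so (11) allows at most one vector $(\phi_j)$ for each vector $(s_j)$. A protocol produces at most $2^{6mb}$ routings, and together they must serve every instance. Therefore

$$2^{6b}\ge\frac{m^{1/4}\,|B|}{2\sqrt8}.$$

Substituting $m\ge N/8$ and $|B|\ge1/(9\varepsilon)$ proves the following.

**Theorem 2:** *For $N\ge257$ and $\varepsilon\le1/12$, there is an $N$-node directed network, with fixed capacities of ratio at most $N$, on which every $\varepsilon$-optimal protocol with independent splitting needs*

$$b\ge\tfrac1{24}\log N+\tfrac16\log(1/\varepsilon)-2.$$

*This holds even if the routers know the capacities, have unlimited computing power, and may forward along loops.*

## VII. FORWARDING WITH A SHARED HASH

### A. Shorter Weights

Suppose now that all routers apply the same hash function to the packet header, and that it divides each demand evenly among $K$ classes. Each class follows shortest paths under its own perturbation of the weights. Randomly perturbed weights were used for reliability in path splicing [14]. Our analysis combines the stability argument of Kalai and Vempala [15] with multiplicative increases on overloaded links, as in [6], [16].

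Given $\rho\ge1$, set

$$\alpha=\frac{\varepsilon}{10},\qquad\lambda=\frac{\varepsilon^2}{240E},\qquad M=\Big\lceil\frac{\ln(1/\lambda)}{\alpha}\Big\rceil,\qquad\sigma=\frac\alpha M.$$

A *perturbation* is a random vector $g\in\{0,\dots,M\}^E$ with independent coordinates and $\Pr[g_e=i]$ proportional to $(1-\alpha)^i$. The protocol contains a table of $K$ independent perturbations, drawn before capacities and demands are known.

Link $e$ advertises either $\infty$ or an integer $k_e$ between $0$ and $k_{\max}=\lceil\log_{1+\sigma}(6E\rho/\varepsilon)\rceil$. The class with perturbation $g$ uses the lengths

$$\ell_e=(1+\sigma)^{k_e-g_e}.$$

A router forwards each packet to the lowest-numbered next hop on a shortest path for its class. This is loop-free.

**Algorithm 2: Weights for a Shared Hash**

1. Scale $D$ and $\tilde c$ so that $\max_e\tilde c_e=1$.
2. Let $k_e$ be the least nonnegative integer with $\tilde c_e(1+\sigma)^{k_e}\ge1$.
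3. While some link has $f_e>(1+\varepsilon)\tilde c_e$, increase $k_e$ by one for one such link.

**Theorem 3:** *Fix a topology, $\varepsilon$ and $\rho$. For some $K$ polynomial in $N$, $1/\varepsilon$ and $\log\rho$, the table has the following property with probability at least $1/2$. For every traffic matrix and every target whose positive entries have ratio at most $\rho$, Algorithm 2 stops with $f\le(1+\varepsilon)\tilde c$, in time polynomial in the input size, $1/\varepsilon$ and $\log\rho$. Each weight has at most*

$$2\log(1/\varepsilon)+2\log\log(N\rho/\varepsilon)+O(1)$$

*bits.*

*Proof:* See Appendix C. ∎

Taking $\tilde c=\mathrm{OPT}\cdot c$ gives an $\varepsilon$-optimal protocol for networks of capacity ratio at most $\rho$. For $\rho\ge N$, it uses $O(\log(1/\varepsilon)+\log\log\rho)$ bits per link.

### B. A Matching Bound for Arbitrary Forwarding

**Theorem 4:** *Let $\varepsilon\le1/12$ and $257\le N\le\rho\le2^N$. Suppose a protocol whose routers do not know the capacities is $\varepsilon$-optimal on all $N$-node networks of capacity ratio at most $\rho$. Whatever its forwarding mechanism, it needs $b=\Omega(\log(1/\varepsilon)+\log\log\rho)$.*

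*Proof:* Condition (11) does not use independence. Fixing all $s_j$ in Sec. VI therefore gives $2^{6b}\ge|B|\ge\max(2,1/(9\varepsilon))$, so $b=\Omega(\log(1/\varepsilon))$.

For the other term, let $n=\lfloor\sqrt{(\log\rho)/5}\rfloor$ and $R=5n$, so that $R^{2n}\le\rho$. Take sources $s_1,\dots,s_n$, destinations $t_1,\dots,t_n$ and two hubs $y,y'$, leaving the other nodes isolated. For a vector $k\in\{1,\dots,n\}^n$, assign capacities to $4n$ links as follows:

- Link $(s_i,y)$ has capacity $A_i=R^{2k_i-1}$.
- Link $(y',t_j)$ has capacity $C_j=R^{2j}$.
- Links $(y,t_j)$ and $(s_i,y')$ have capacity $R^{2n}$.

Each pair $(s_i,t_j)$ has two paths, with bottlenecks $A_i$ and $C_j$. Set $D(s_i,t_j)=\max(A_i,C_j)/n$. Routing every pair on its wider path shows that OPT $\le1$.

A routing with MLU at most 2 puts a fraction of at most $2n/R<1/2$ of each demand on the narrower path. The routing thus reveals whether $k_i>j$ for all $i$ and $j$, which determines $k$. Hence $2^{4nb}\ge n^n$, and $b\ge\frac14\log n=\frac18\log\log\rho-O(1)$. ∎

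## VIII. CONCLUDING REMARKS

Link-state routing can come within $1+\varepsilon$ of optimal TE with short weights, no loops and polynomial-time weight computation. Under independent splitting, the length $O(\log(N/\varepsilon))$ is optimal in the worst case. The slack cannot be removed, since Theorem 2 shows that no fixed length gives exact optimality for all traffic matrices.

These bounds are asymptotic, and we have not evaluated the protocols experimentally. The constants in (8) exceed today's weight fields, and the shared-hash protocol needs many forwarding tables. The lower bounds use sparse directed networks. It remains open to find the leading constants, and to decide whether shared hashing needs any dependence on $N$ when the routers know the capacities.

## APPENDICES

### A. Proof of Lemma 1

For a vector $y$ with entries in $(0,\infty]$, not all infinite, let $T(y)$ be the solution $x>0$ of

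$$\sum_v(1-y_v/x)_+^2=\theta^2.$$

The left side is continuous, vanishes for $x\le\min y$, and then increases strictly. So the solution is unique, and

$$\min y<T(y)\le\frac{\min y}{1-\theta}. \tag{12}$$

Set $T(y)=\infty$ if all entries are infinite.

The map $T$ is nondecreasing and homogeneous, hence continuous on finite positive vectors. It is concave, because for $x\ge0$ the condition $x\le T(y)$ is the convex constraint $\|(x\mathbf 1-y)_+\|_2\le\theta x$. Raising entries that are already at least $T(y)$ does not change $T(y)$.

System (3) says that $\pi_u=T\big((w_{u,v}+\pi_v)_v\big)$. Iterate this map, holding $\pi_t=0$ and starting from $\pi_u=\infty$ elsewhere. The iterates are nonincreasing. By (12), the $n$-th iterate lies between the $n$-hop distance and $(1-\theta)^{-n}$ times that distance. The iterates therefore converge to a solution, and (2) gives the stated bounds.

Now let $\pi$ be any solution. All iterates are at least $\pi$. Number the nodes from 0 in order of increasing $\pi$. Every $v$ with $w_{u,v}+\pi_v<\pi_u$ precedes $u$, so by induction the iteration equals $\pi$ at node $n$ from round $n$ onward. This proves uniqueness and termination in $N-1$ rounds. Monotonicity, concavity and homogeneity pass from $T$ to each iterate.

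Finally, $T$ can be evaluated by bisection on the interval (12). If each evaluation is correct within a factor $1+\nu$, monotonicity and homogeneity bound the final error by a factor $(1+\nu)^N$. Since $\Psi\le20E^2/\varepsilon$ on the box in (7), $F$ can be evaluated to any requested number of bits in polynomial time. ∎

### B. Proof of Lemma 3

*One router.* Fix $t$ and $u\ne t$. Let $g$ be a heaviest link on a $w$-shortest path from $u$ to $t$. Rescale the two vectors separately so that $w_g=w'_g=1$. This changes neither the splitting ratios nor $\Lambda$.

Every link on that path has $w_e\le1$, and hence $w'_e\le3/2$. Lemma 1 gives

$$1\le\pi_u\le2(N-1),\qquad\pi'_u\le3(N-1).$$

Every link used from $u$ under either vector therefore has weight below $3N$ in that vector. By the definition of $\Lambda$, every such link satisfies

$$|w_e-w'_e|\le\delta. \tag{13}$$

Lemma 2(ii), applied in both directions, gives $|\pi_u-\pi'_u|\le2N\delta$.

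Suppose $z_{u,v}>0$. Under $w$, every link used from $v$ is also used from $u$, so Lemma 2(ii) gives $\pi'_v\le\pi_v+2N\delta$. Together with (13), this yields $z'_{u,v}\ge z_{u,v}-5N\delta$. The same inequality is trivial when $z_{u,v}=0$. Exchanging the roles of $w$ and $w'$,

$$|z_{u,v}-z'_{u,v}|\le5N\delta. \tag{14}$$

Since $\|z_u\|_1\ge\theta\pi_u\ge\theta$, the total variation distance between the two splits at $u$ is at most

$$\|z_u-z'_u\|_1\big/\|z_u\|_1\le5N^2\delta/\theta.$$

*One demand.* Couple the two routings of a packet hop by hop. The packet makes fewer than $N$ hops, so

$$x_e^{s,t}(w')\le x_e^{s,t}(w)+5N^3\delta/\theta.$$

*One link.* Only pairs with $x_e^{s,t}(w')>0$ can increase the load on $e$. For such a pair, (13) with $u=s$ gives $w_e<4N\le4N\pi_s^t(w)$. The inequality $w_e<4N\pi^t_s(w)$ does not depend on the scaling. These pairs thus have total demand at most $4N\Psi(w)/w_e$. Multiplying by $5N^3\delta/\theta$ proves the lemma. ∎

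*Rounded potentials.* Suppose the routers apply (5) to common approximations of $\pi'$ with relative error at most $\nu<\theta/(3N)$. Each excess at $u$ changes by at most $3\nu\pi'_u$, so some excess stays positive. The approximate potentials decrease along used links, so there are no loops.

In the scaling above, used links still have weight below $(1+\nu)\,3(N-1)<3N$, and the bound (14) grows by at most $9N\nu$. The lemma therefore holds whenever $\Lambda(w,w')+2\nu\le\delta$. For $\nu=\beta/2$, the choice $\delta=9N\beta$ in Sec. V-B meets this condition.

### C. Proof of Theorem 3

For a weight vector $k$, let $\bar x_e^{s,t}(k)$ be the probability, over a fresh perturbation, that the path from $s$ to $t$ contains $e$. Let $\bar f_e(k)$ be the corresponding expected load.

Call the table *good* if, for all $k$ in range and all $s,t,e$, the fraction of classes whose path contains $e$ is within $\lambda$ of $\bar x_e^{s,t}(k)$. There are at most $(k_{\max}+2)^EN^2E$ conditions. By Hoeffding's inequality, each fails with probability at most $2\exp(-2K\lambda^2)$. Some $K=O\big(\lambda^{-2}(E\log(k_{\max}+2)+\log N)\big)$ thus makes the table good with probability at least $1/2$. Fix a good table.

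Put $w_e=(1+\sigma)^{k_e}$. Since $(1+\sigma)^{-M}\ge1-\alpha$, every perturbation satisfies $(1-\alpha)w_e\le\ell_e\le w_e$. Define

$$P=\sum_e w_e\tilde c_e,\qquad Q=\mathbf E_g\sum_{s,t}D(s,t)\,d_\ell(s,t).$$

By (1), $0\le Q\le P$. Initially $P=P_0\le2E$. We prove by induction that $P\le6E/\varepsilon$ throughout. This implies $w_e\le6E\rho/\varepsilon$, so $k$ stays in range.

Consider a step that raises $k_e$ and produces $k'$. Let $A$ be the total demand of the pairs whose path under $k$ contains $e$ for some perturbation. Each such pair has

$$d_w(s,t)\ge(1-\alpha)w_e\ge1/(2\tilde c_e).$$

By (1), $A\le2P\tilde c_e$, and hence $\lambda A\le\alpha\tilde c_e/2$. Since the table is good and $e$ is overloaded,

$$\bar f_e(k)\ge(1+\varepsilon-\alpha/2)\,\tilde c_e.$$

For $i<M$, the outcome $g_e=i$ under $k$ gives the same lengths as the outcome $g_e=i+1$ under $k'$. The latter is $1-\alpha$ times as likely. The remaining outcome $g_e=M$ has probability at most $(1-\alpha)^M\le\lambda$, so it contributes at most $\lambda A$ to $\bar f_e(k)$. Therefore

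$$\bar f_e(k')\ge(1-\alpha)(1+\varepsilon-\alpha)\,\tilde c_e.$$

For a fixed perturbation, the step raises $\ell_e$ by at least $(1-\alpha)\sigma w_e$. A pair whose new path contains $e$ sees its distance rise by at least that much, and no distance falls. Thus $Q$ rises by at least $(1-\alpha)\sigma w_e\bar f_e(k')$, while $P$ rises by $\sigma w_e\tilde c_e$. The ratio of these increases is at least

$$(1-\alpha)^2(1+\varepsilon-\alpha)\ge1+\varepsilon/2.$$

Summing over all steps so far gives $(1+\varepsilon/2)(P-P_0)\le Q\le P$. Hence $P\le(1+2/\varepsilon)P_0\le6E/\varepsilon$, which completes the induction.

The algorithm therefore stops within $Ek_{\max}$ steps. Each step needs $K$ all-pairs shortest-path computations on rationals of polynomial length. Finally, $k_{\max}=O\big(\varepsilon^{-2}\log(N/\varepsilon)\log(N\rho/\varepsilon)\big)$, which gives the stated number of bits. ∎
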